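# A Nearly Quadratic Lower Bound for Deterministic 1/2-Approximate Placement and Scheduling of Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many evaluations of a monotone submodular sensing quality function are needed to divide $n$ sensors among $k$ time slots. The greedy algorithm of Krause, Rajagopal, Gupta and Guestrin is deterministic and obtains half of the optimal average quality, and it can be implemented with $O(n^2)$ evaluations. When all sensors may be used, a random schedule obtains a $1-1/e$ fraction in expectation with no evaluations at all.

In this paper, we prove that deterministic algorithms cannot avoid the nearly quadratic cost. For every constant $\alpha>\alpha_0=0.49248\ldots$, a deterministic $\alpha$-approximation needs $\Omega(n^2/\log^2 n)$ evaluations in the worst case. This holds for both the average and the balanced objective, with $k=\Theta(n/\log n)$ slots and no binding budget. For the average objective, $\alpha_0<\alpha<1/2$ and a sufficiently large constant number $r=n/k$ of sensors per slot, we show that the deterministic complexity is $k^{2-\Theta(1/r)}$. The construction also gives a nearly linear amortized lower bound for deterministic dynamic submodular maximization at ratios above $\alpha_0$. For smaller constant ratios $\alpha$, we prove a weaker scheduling lower bound of $n^{1+\delta(\alpha)}$, with $\delta(\alpha)>0$.

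**Keywords:** Sensor scheduling, submodular welfare, query complexity, derandomization

## 1 Introduction

A battery-powered sensor network lasts longer if its sensors take turns. Krause et al. (2008) formalized this as the SPASS problem. Given $n$ locations, one chooses $k$ disjoint groups with at most $m$ sensors in total, so that the groups have high sensing quality $F$. Their algorithm GAPS obtains $1/2$ of the optimal average quality with $O(kmn)$ evaluations of $F$. Their algorithm eSPASS calls GAPS repeatedly and obtains $1/6$ of the optimal minimum quality, up to an additive tolerance. They point out that eSPASS is deterministic, unlike an earlier method based on randomized rounding.

Later work has improved the ratios, and $1-1/e$ is a known limit (see Section 6). Here we ask how far the *number of evaluations* can be improved. One evaluation may involve a regression or a simulation, so this number often determines the running time.

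There is a good reason to expect large savings. All time slots share one function $F$, and when $m=n$ a uniformly random schedule is already a $(1-1/e)$-approximation on average (Vondrák, 2008). A deterministic algorithm therefore only has to find groups that are nearly as good as random ones, and it may adapt its queries while looking for them. This also makes lower bounds difficult. The usual method hides a good solution among typical sets, which cannot give a ratio below $1-1/e$ here. We need a function on which the sets that the algorithm examines are *worse than typical*.

We construct such a function. Our bound applies above the constant

$$\alpha_0=\int_0^\infty v\,(1-e^{-1/v})\,e^{-v}\,dv=1-2K_2(2)=0.49248\ldots,$$

where $K_2$ is the modified Bessel function. Since $\alpha_0<1/2$, the bound covers the guarantee of GAPS.

Our contributions are the following.

- For either objective and any constant ratio above $\alpha_0$, deterministic algorithms need $\Omega(n^2/\log^2 n)$ evaluations when $m=n$ and $k=\Theta(n/\log n)$. So GAPS, implemented with stored increments, is within a factor $O(\log^2 n)$ of optimal on these instances.
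- For the average objective, ratios in $(\alpha_0,1/2)$ and $m=n=rk$ with $r$ a large constant, we give lower and upper bounds of the form $k^{2-\Theta(1/r)}$.
- Under insertions and deletions, deterministic cardinality-constrained submodular maximization needs $\Omega(n/\log^2 n)$ amortized evaluations at any constant ratio above $\alpha_0$.
- Our nearly quadratic bound does not reach the ratio $1/6$ of eSPASS. A separate, simpler argument shows that every constant ratio needs $n^{1+\delta}$ deterministic evaluations, for a small $\delta>0$ depending on the ratio.

## 2 Problem Statement

### 2.1 Placement and scheduling

Let $\mathcal V$ be a set of $n$ locations. We write $S+x$ for $S\cup\{x\}$ and $z_+$ for $\max\{z,0\}$. For a set function $f$ and $x\notin S$, let $\Delta_xf(S)=f(S+x)-f(S)$. The function is *monotone* if all $\Delta_xf(S)\ge0$. It is *submodular* if $\Delta_x\Delta_yf(S)\le0$ for all distinct $x,y\notin S$. A *sensing quality function* is a monotone submodular $F$ with $F(\emptyset)=0$.

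A *schedule* consists of disjoint sets $A_1,\dots,A_k\subseteq\mathcal V$ of total size at most $m$, where $k\le m\le n$. The *average* and *balanced* objectives are

$$\frac1k\sum_tF(A_t)\qquad\text{and}\qquad\min_tF(A_t).$$

Our lower bounds use $m=n=rk$, where the integer $r$ is the number of sensors per slot. In this case the two problems are submodular welfare maximization and max-min allocation with identical valuations.

### 2.2 Counting evaluations

An algorithm knows $\mathcal V$, $k$ and $m$. It may adaptively query the exact value $F(S)$ of any set $S$, of any size. We count only these evaluations, in the worst case over all sensing quality functions. Other computation is free.

## 3 Two simple algorithms

### 3.1 Random scheduling

Let $m=n$, and send each sensor to an independent, uniformly random slot. The expected quality $\mu$ of each slot is at least $1-1/e$ times the optimal average (Vondrák, 2008).

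Our hard instances in Section 4 satisfy $F(\{x\})\le2/r$ for all $x$. The lower-tail bound of Chekuri et al. (2010) then gives $\Pr[F(A_t)\le(1-\delta)\mu]\le e^{-\delta^2\mu r/4}$. Hence, when $r$ is a large enough multiple of $\log k$, a random schedule is also well balanced on those instances.

### 3.2 A sparse greedy algorithm

GAPS repeatedly adds the feasible location–slot pair with the largest increment. Each step changes one slot, so storing the increments reduces its cost to $O(mn)$ evaluations. We can save more by giving each slot a short list of candidate locations, chosen independently of $F$.

**Theorem 3.1.** *Let $0<\varepsilon\le1/4$ and $k\ge1/\varepsilon$. Put*

$$\ell=\Big\lceil\frac m{\varepsilon k}\Big\rceil,\qquad p=\min\Big\{1,\Big(\frac{(\ell+2)\ln n}{\varepsilon k}\Big)^{1/\ell}\Big\}.$$

*A deterministic algorithm obtains a $(1/2-2\varepsilon)$-approximation for the average objective with $O(n+pmn)$ evaluations.*

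The lists are found by exhaustive search, so this theorem bounds evaluations only. All proofs are in the Appendix.

## 4 The lower bound

### 4.1 Construction overview

Our main result shows that little more can be saved.

**Theorem 4.1.** *For every $\varepsilon>0$ there are $c,C,k_0>0$ with the following property. Let $k\ge k_0$, $C\le r\le k$ and $m=n=rk$. For every deterministic algorithm that makes at most $c\,k^{2-C/r}$ evaluations, there is a sensing quality function $F$ such that*

1. *some schedule $X_1,\dots,X_k$ has $\min_iF(X_i)\ge1-\varepsilon$;*
2. *the algorithm's schedule has $\frac1k\sum_tF(A_t)\le\alpha_0+\varepsilon$;*
3. *$F(\{x\})\le2/r$ for every location $x$.*

The theorem compares the algorithm's average with the optimum's minimum, so it applies to both objectives.

**Corollary 4.2.** *Fix $\alpha>\alpha_0$ and let $m=n=rk$.*

*(a) If $r=\Theta(\log k)$, a deterministic $\alpha$-approximation for either objective needs $\Omega(k^2)=\Omega(n^2/\log^2n)$ evaluations.*

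*(b) If $\alpha<1/2$ and $r$ is a sufficiently large constant, the deterministic complexity of $\alpha$-approximating the average objective is $k^{2-\Theta(1/r)}$ as $k\to\infty$. The constants in the exponent depend only on $\alpha$.*

The construction has four steps.

1. Arrange that only sets of size $O(r)$ are worth querying.
2. For an arbitrary graph $G$, define a function that is low on cliques and whose value on $S$ depends only on the induced graph $G[S]$.
3. Modify the function so that the blocks of a partition have value nearly $1$. This works if no neighborhood of $G$ contains a large part of a block.
4. Build $G$ while answering the queries, so that queried sets are mostly cliques. Choose the partition afterwards.

The function has three levels of quality. A planted block has value about $1$, an independent set of size $r$ that is spread over the blocks has value about $1-1/e$, and a clique of size $r$ has value about $\alpha_0$. For independent standard exponential variables $U_1,U_2$, the last two numbers are $\mathbb E\min\{1,U_1\}$ and $\mathbb E\min\{1,U_1U_2\}$. The main difficulty is to keep the function submodular when the two gaps are combined.

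### 4.2 Construction details

Fix $\gamma\le1/20$ with $1/\gamma$ an integer, and set $R=r/\gamma$ and $D=\gamma r$. A constant $\eta\in(0,\gamma^2/2]$, depending only on $\gamma$, is chosen in Lemma 4.6. We assume $r\ge8/\eta$. A set is *small* if it has at most $R$ elements.

**Limiting the size of queries.** Let $g(s)=\frac{s}{2R}\big(3-\frac sR\big)$. For a function $\Phi$ on small sets, define

$$\widehat\Phi(S)=\begin{cases}\min\{1,\ \Phi(S)+g(|S|)\}&\text{if $S$ is small,}\\ 1&\text{otherwise.}\end{cases}$$

The concavity of $g$ absorbs slight violations of submodularity.

**Lemma 4.3.** *Suppose $\Phi\ge0$ and $\Phi(\emptyset)=0$. Suppose also that $\Delta_x\Phi\ge-1/(2R)$ and $\Delta_x\Delta_y\Phi\le1/R^2$ whenever all sets involved are small. Then $\widehat\Phi$ is a sensing quality function. Moreover, $\widehat\Phi(S)\le\Phi(S)+2\gamma|S|/r$ for small $S$, and $\widehat\Phi(S)\le2\gamma|S|/r$ for all other $S$.*

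**Making cliques poor.** Let $G$ be any graph on $\mathcal V$, and let $N(x)$ be the set of neighbors of $x$. For $u>1$, define

$$I_u(S)=\sum_{T\subseteq S,\ T\text{ a clique}}(-1/u)^{|T|},\qquad Z_u(S)=\Big(\min_{T\subseteq S}I_u(T)\Big)_+ .$$

The empty set counts as a clique. Thus $I_u$ is Shearer's polynomial for the complement of $G$, and $Z_u$ cuts it off when it first reaches zero.

**Lemma 4.4.**

*(a) $Z_u$ is nonincreasing in $S$, with $Z_u(\emptyset)=1$. For $x\notin S$,*

$$Z_u(S+x)=\Big(Z_u(S)-\tfrac1uZ_u(S\cap N(x))\Big)_+ .$$

*(b) For each $S$, the map $u\mapsto uZ_u(S)$ is nondecreasing and 1-Lipschitz.*

We now randomize $u$. For $u\ge0$, put $\bar u=\max\{u,D\}$ and

$$Y_u(S)=\big(\bar uZ_{\bar u}(S)-(\bar u-u)\big)_+ .$$

Let $U$ be exponentially distributed with mean $r$, and define

$$P(S)=\frac1r\,\mathbb E\,Y_U(S).$$

We think of $P(S)$ as the quality that $S$ fails to obtain. It depends only on $G[S]$, and it equals $e^{-|S|/r}$ on independent sets. The next lemma shows that, for elements with few neighbors in $S$, the differences of $P$ are at least about as large as those of this exponential. Write

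$$\psi(d)=\big((1-d/D)_+\big)^2,\qquad a_x=a_x(S)=\psi(|S\cap N(x)|).$$

**Lemma 4.5.** *We have $P(\emptyset)=1$ and $0\le P\le1$. For distinct $x,y\notin S$,*

$$(1-e^{-a_x/r})\,P(S)\le-\Delta_xP(S)\le1/r,$$

$$\Delta_x\Delta_yP(S)\ge(1-e^{-a_x/r})(1-e^{-a_y/r})\,P(S).$$

*There is also a nonnegative, nondecreasing, concave function $\varphi$ with $\varphi(r)\le\alpha_0+2\gamma$ such that $1-P(A)\le\varphi(|A|)$ for every clique $A$.*

**Planting a good schedule.** The lower bound on $\Delta_x\Delta_yP$ is a surplus of diminishing returns, and we spend it inside the planted blocks. Let $X_1,\dots,X_k$ be a partition of $\mathcal V$ into blocks of size $r$. Define

$$\theta_i(S)=\frac1r\sum_{x\in S\cap X_i}\psi(|S\cap N(x)|),\qquad W(S)=\exp\Big(-\sum_ib(\theta_i(S))\Big),$$

where $b(\theta)=-\ln(1-v)-v$ with $v=(\theta-\gamma)_+$. Note that $W(S)=1$ whenever $S$ has at most $\gamma r$ elements in each block. Our hard function is

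$$F=\widehat\Phi,\qquad\text{where }\Phi=1-PW.$$

**Lemma 4.6.** *For each $\gamma$ there is $\eta\in(0,\gamma^2/2]$ such that the following holds for all $r\ge8/\eta$. If $|N(x)\cap X_i|\le\eta r$ for all $x$ and $i$, then $F$ is a sensing quality function, $F(X_i)\ge1-6\gamma$ for all $i$, and $F(\{x\})\le2/r$ for all $x$.*

**Answering the queries.** The adversary joins two locations when they are first queried together, unless one of them has already been queried many times. Few locations can be queried many times, and the graph stays sparse enough for a random partition to satisfy Lemma 4.6.

**Lemma 4.7.** *There is $c_0=c_0(\gamma)>0$ such that the following holds for all large $k$ and $8/\eta\le r\le k$. For every deterministic procedure that makes at most $c_0k^{2-4/(\eta r)}$ evaluations, there are a function $F$ and blocks $X_i$ as in Lemma 4.6, and a set $H$ with $|H|\le\gamma^2n$, such that every set $A$ queried on input $F$ satisfies*

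$$F(A)\le\varphi(|A|)+\frac{|A\cap H|}r+\frac{2\gamma|A|}r. \tag{1}$$

Theorem 4.1 follows by treating the algorithm's output as $k$ further queries.

### 4.3 Maintaining a placement under failures

In *dynamic submodular maximization*, locations are inserted and deleted. After each update, the algorithm must hold at most $r$ of the present locations, with quality at least $\alpha$ times the best possible. Repeatedly deleting the current solution produces disjoint sets, so Lemma 4.7 applies here as well.

**Corollary 4.8.** *For every $\alpha>\alpha_0$ there are $c,C>0$ such that the following holds for all large $k$, $C\le r\le k$ and $n=rk$. Every deterministic dynamic $\alpha$-approximation makes at least $c\,k^{2-C/r}$ evaluations on some function and some sequence of at most $2n$ updates. For $r=\Theta(\log n)$, this is $\Omega(n/\log^2n)$ evaluations per update.*

In contrast, randomized algorithms obtain $1/2-\varepsilon$ on fixed update sequences with polylogarithmic amortized cost (Lattanzi et al., 2020; Monemizadeh, 2020).

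## 5 Trading off Evaluations and Accuracy

One might accept a much smaller ratio in return for nearly linear cost. When $m=n=rk$, placing the $k$ best individual sensors in separate slots takes $n$ evaluations. By subadditivity, it obtains $1/r$ of the optimal average. For fixed $r$, no deterministic algorithm with $n^{1+o(1)}$ evaluations improves on this ratio by a constant.

**Theorem 5.1.** *For every integer $r\ge2$ and every $\varepsilon>0$ there is $\delta>0$ such that the following holds for $m=n=rk$ and all large $k$. For every deterministic algorithm that makes at most $n^{1+\delta}$ evaluations, there is a sensing quality function for which some schedule has value $1$ in every slot, while the algorithm's average is at most $1/r+\varepsilon$.*

Taking $r=7$ covers the guarantee of eSPASS. The exponent $\delta$ from our proof is very small, so this result is only qualitative.

## 6 Related Work

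**Placement and scheduling.** The ratio $1/2$ of GAPS comes from the analysis of the matroid greedy algorithm by Fisher et al. (1978). For the average objective, $1-1/e$ is achievable with randomization (Vondrák, 2008), and $1-1/e-\varepsilon$ is achievable deterministically with polynomially many evaluations (Buchbinder and Feldman, 2024). Exceeding $1-1/e$ by a constant is NP-hard (Khot et al., 2008) and needs exponentially many evaluations (Mirrokni et al., 2008). For the balanced objective, Boehmer (2026) obtains $2/5$ without a budget and $1/3$ with one. Theorem 5.1 applies at these ratios, and Theorem 4.1 constrains any deterministic improvement beyond $\alpha_0$.

**Evaluation lower bounds.** Li et al. (2022) prove nearly linear lower bounds for submodular maximization under a cardinality constraint. For the same problem, a recent preprint (arXiv:2612.21633) proves that deterministic algorithms need $\Omega(n^{4/3})$ evaluations to attain exactly $1-1/e$. It also fixes the answers before choosing the optimum. Our bound concerns scheduling, is nearly quadratic, and holds at ratios well below $1-1/e$. We know of no earlier superlinear bound for scheduling with a common function at such ratios.

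In the dynamic setting, Chen and Peng (2022) prove an amortized bound of $\Omega(n/r^3)$ at ratio $0.584$, for $r$ at least logarithmic, and a polynomial bound at ratio $1/2+\varepsilon$. Both hold for randomized algorithms. For deterministic algorithms, Corollary 4.8 moves the nearly linear bound from $0.584$ to below $1/2$.

**Techniques.** The polynomial $I_u$ is due to Shearer (1985). The ratio monotonicity behind Lemma 4.4(a) is standard (Scott and Sokal, 2005), and we reprove it for completeness. Adding a function of $|S|$ and capping the result, so that large queries reveal nothing, is used by Chen and Peng (2022). The function $1-\prod_i(1-\theta_i)$, which our planting step imitates, underlies the bound of Mirrokni et al. (2008). Giving up on frequently queried points, and the shortest-path adversary in Theorem 5.1, follow the lower bound of Chang (2017) for metric 1-median. Our own ingredients are the exponential mixture of truncated Shearer polynomials and its combination with a planted partition.

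## 7 Conclusions

Random assignment beats the guarantee of GAPS without evaluating the sensing quality function, when all sensors may be used. Matching that guarantee deterministically takes nearly quadratically many evaluations in the worst case. With a large constant number $r$ of sensors per slot, the best saving in the exponent at ratios between $\alpha_0$ and $1/2$ is $\Theta(1/r)$.

We do not claim that $\alpha_0$ is the smallest ratio at which the cost is nearly quadratic. In particular, we leave open whether some fixed constant ratio can be obtained deterministically with $n^{2-\Omega(1)}$ evaluations for all $k$.

## A Proofs

*Proof of Theorem 3.1.* Let $k'=\lfloor(1-\varepsilon)k\rfloor$. We first find lists $\mathcal V_1,\dots,\mathcal V_k\subseteq\mathcal V$, each of size at most $2pn$, with the following matching property. Any family of at most $k'$ disjoint nonempty sets, each of size at most $\ell$, can be assigned to distinct slots so that each set lies in its slot's list.

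If $p=1$, take $\mathcal V_t=\mathcal V$. Otherwise, include each location in each list independently with probability $p$. Since $pn\ge p^\ell k\ge6\ln n$, a Chernoff bound shows that some list is too long with probability at most $1/n$.

Suppose the matching property fails. By Hall's theorem, there are $j\le k'$ disjoint sets and $j-1$ slots such that none of these sets lies in the list of any other slot. There are at least $\varepsilon k$ other slots. So for a fixed choice of sets and slots, this event has probability at most

$$(1-p^\ell)^{j\varepsilon k}\le n^{-(\ell+2)j}.$$

There are at most $n^{(\ell+1)j}$ choices. Summing over $j$ gives probability at most $1/(n-1)$. As $n\ge4$, suitable lists exist.

Split the groups of an optimal schedule into pieces of size at most $\ell$. This gives at most $k+m/\ell\le(1+\varepsilon)k$ pieces, and by subadditivity the total value does not decrease. The best $k'$ pieces, or all of them if there are fewer, retain a fraction at least $(1-2\varepsilon)/(1+\varepsilon)\ge1-3\varepsilon$ of the total. By the matching property, they form a schedule that respects the lists.

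Now run GAPS on the pairs $(x,t)$ with $x\in\mathcal V_t$. The feasible sets of pairs form a truncated partition matroid. The greedy algorithm obtains half of the optimum of a monotone submodular function over any matroid (Fisher et al., 1978), so the ratio is at least $(1-3\varepsilon)/2$. The initial increments cost $n$ evaluations, and each of the at most $m$ steps costs at most $2pn$ more. □

*Proof of Lemma 4.3.* On $\{0,\dots,R\}$, the first differences of $g$ are at least $1/(2R)$ and its second differences equal $-1/R^2$. Hence $\Phi+g$ is monotone and submodular on small sets. Taking the minimum with $1$ preserves both properties.

Since $g(R)=1$, the function $\widehat\Phi$ equals $1$ on all sets of size at least $R$, so it is monotone everywhere. If $|S|\ge R-1$, then $\Delta_x\widehat\Phi(S+y)=0\le\Delta_x\widehat\Phi(S)$, so it is also submodular everywhere. The upper bounds follow from $g(s)\le2s/R$ and $R=r/\gamma$. □

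*Proof of Lemma 4.4.* We omit the subscript $u$. Separating the cliques that contain $x$ gives

$$I(S+x)=I(S)-\tfrac1uI(S\cap N(x)). \tag{2}$$

Call $S$ *live* if $I(T)>0$ for all $T\subseteq S$. By (2), $I$ is decreasing on the subsets of a live set. Hence $Z(S)=I(S)$ if $S$ is live, and $Z(S)=0$ otherwise. It is clear that $Z$ is nonincreasing and that $Z(\emptyset)=1$.

For live $T$ and $x\notin T$, put

$$\rho(x\mid T)=\frac{I(T+x)}{I(T)}=1-\frac{I(T\cap N(x))}{u\,I(T)}.$$

We claim that $\rho(x\mid S)\le\rho(x\mid T)$ whenever $S$ is live, $T\subseteq S$ and $x\notin S$. We use induction on $|S|$. List $S\setminus N(x)$ as $z_1,\dots,z_l$, with the elements $z_1,\dots,z_j$ of $T$ first. Then

$$\frac{I(S)}{I(S\cap N(x))}=\prod_{i\le l}\rho\big(z_i\mid(S\cap N(x))\cup\{z_1,\dots,z_{i-1}\}\big).$$

Every factor lies in $(0,1)$. By induction, for $i\le j$ the $i$-th factor is at most the same expression with $T$ in place of $S$. The product is therefore at most $I(T)/I(T\cap N(x))$, which proves the claim.

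For (a), suppose first that $S$ is not live, or that $I(S+x)\le0$. Then both sides of the recurrence are zero. Otherwise, the claim gives $I(T+x)>0$ for all $T\subseteq S$. So $S+x$ is live, and the recurrence is (2).

For (b), the function $uZ_u(S)$ is continuous and nonnegative. On the open set where it is positive, $S$ is live, and the derivative equals

$$I(S)+\frac1u\sum_{x\in S}I(S\cap N(x))>0 .$$

Write $S=\{x_1,\dots,x_s\}$. Telescoping (2) and using monotonicity gives

$$1-I(S)=\frac1u\sum_iI\big(\{x_1,\dots,x_{i-1}\}\cap N(x_i)\big)\ge\frac1u\sum_iI(S\cap N(x_i)).$$

So the derivative lies in $(0,1]$ wherever the function is positive, which implies (b). □

*Proof of Lemma 4.5.* By Lemma 4.4, $Y_u(S)$ is nondecreasing and 1-Lipschitz in $u\ge0$. Also $0\le Y_u(S)\le u=Y_u(\emptyset)$, which gives $P(\emptyset)=1$ and $0\le P\le1$. The recurrence becomes

$$Y_u(S+x)=\big(Y_u(S)-Z_{\bar u}(S\cap N(x))\big)_+ .$$

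Put $Y=Y_U(S)$ and $z_x=Z_{\bar U}(S\cap N(x))$. Lemma 4.4(a) gives $Z_{\bar u}(T)\ge1-|T|/D$ for every $T$, so $a_x\le z_x\le1$. We have

$$-\Delta_xY_U(S)=\min\{Y,z_x\}\in[\min\{Y,a_x\},\,1]. \tag{3}$$

Adding $y$ to $S$ replaces $Y$ by $(Y-z_y)_+$ and cannot increase $z_x$. Therefore

$$\begin{aligned}\Delta_x\Delta_yY_U(S)&\ge\min\{Y,z_x\}-\min\{(Y-z_y)_+,z_x\}\\&=\int_0^{z_x}\mathbf 1[v<Y\le v+z_y]\,dv\ \ge\int_0^{a_x}\mathbf 1[v<Y\le v+a_y]\,dv.\end{aligned} \tag{4}$$

Let $\sigma(v)=\Pr[Y>v]$ for $v\ge0$. The event $Y>v$ is the event $U>u_v$, where $u_v=\sup\{u:Y_u(S)\le v\}$. The Lipschitz property gives $u_{v+w}\ge u_v+w$ for $w\ge0$, and hence

$$\sigma(v+w)\le e^{-w/r}\sigma(v).$$

Consequently

$$\mathbb E\min\{Y,a_x\}=\int_0^{a_x}\sigma(v)\,dv=\mathbb EY-\int_0^\infty\sigma(v+a_x)\,dv\ge(1-e^{-a_x/r})\,\mathbb EY .$$

With (3), this proves the first-difference bounds. The expectation of the last integral in (4) is

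$$\int_0^{a_x}\big(\sigma(v)-\sigma(v+a_y)\big)\,dv\ge(1-e^{-a_y/r})\int_0^{a_x}\sigma(v)\,dv,$$

which proves the second-difference bound.

For a clique $A$ we have $Z_u(A)=(1-1/u)^{|A|}$. Since $u-Y_u(A)\le\bar u(1-Z_{\bar u}(A))$, we may take

$$\varphi(s)=\frac1r\,\mathbb E\Big[\bar U\big(1-(1-1/\bar U)^s\big)\Big].$$

This function is nonnegative, nondecreasing and concave for $s\ge0$.

The event $U<D$ contributes at most $D/r=\gamma$ to $\varphi(r)$. For $u\ge D$, the inequality $1-1/u\ge e^{-1/u}(1-1/u^2)$ gives $(1-1/u)^r\ge e^{-r/u}(1-r/u^2)$. Hence

$$u\big(1-(1-1/u)^r\big)\le u(1-e^{-r/u})+1.$$

Substituting $u=rv$ yields $\varphi(r)\le\alpha_0+\gamma+1/r\le\alpha_0+2\gamma$. □

*Proof of Lemma 4.6.* We verify the hypotheses of Lemma 4.3. Clearly $\Phi\ge0$ and $\Phi(\emptyset)=0$. Constants in $O(\cdot)$ depend only on $\gamma$, and we use $1/r\le\eta$ throughout. Fix $S$ and distinct $x,y\notin S$ with $S+x+y$ small. Put $s_i=|(S+x+y)\cap X_i|$, so that $\sum_is_i=O(r)$. The first-difference estimates below need only that $S+x$ is small.

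*Step 1: differences of $\theta_i$.* The function $\psi$ is nonincreasing. Its first differences have magnitude at most $2/D$, and its second differences are at most $2/D^2$. Thus

$$\delta_i^x:=\Delta_x\theta_i(S)=\frac{a_x}r\mathbf 1[x\in X_i]-e_i^x,\qquad0\le e_i^x\le\frac2{rD}\min\{\eta r,s_i\}.$$

In particular,

$$e_i^x=O(\eta/r),\qquad\sum_ie_i^x=O(1/r). \tag{5}$$

In $\delta_i^{xy}:=\Delta_x\Delta_y\theta_i(S)$, the summands belonging to $x$ and $y$ contribute nonpositive amounts. The only other contributions come from the at most $\eta r$ common neighbors of $x$ and $y$ in $X_i$. Hence

$$\delta_i^{xy}\le O(\eta/r^2). \tag{6}$$

*Step 2: differences of $B=\sum_ib(\theta_i)$.* On $(-\infty,1]$, the function $b$ is convex and has a Lipschitz derivative. For $\theta>\gamma$ we have $b'=v/(1-v)$ and $b''=(1-v)^{-2}$. Thus, apart from the single point $\theta=\gamma$ where $b''$ is undefined,

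$$0\le b'(\theta)\le\theta_+/\gamma,\qquad0\le b''\le(1+b')^2\le\gamma^{-2}. \tag{7}$$

Write $\theta_i=\theta_i(S)$, and let $\beta_x=b'(\theta_i)$ for the block $X_i$ containing $x$. That block contributes $\beta_xa_x/r+O(\eta/r)$ to $\Delta_xB$. Every other block contributes at most $b'(\theta_i)e_i^x\le\frac{s_i}{\gamma r}O(\eta/r)$ in absolute value. Therefore

$$\Delta_xB=\beta_xa_x/r+O(\eta/r). \tag{8}$$

The contribution of block $i$ to $\Delta_x\Delta_yB$ is the sum of

$$b(\theta_i+\delta_i^x+\delta_i^y+\delta_i^{xy})-b(\theta_i+\delta_i^x+\delta_i^y)$$

and

$$b(\theta_i+\delta_i^x+\delta_i^y)-b(\theta_i+\delta_i^x)-b(\theta_i+\delta_i^y)+b(\theta_i).$$

All arguments are at most $s_i/r\le1$. By (6) and (7), the first expression is at most $\frac{s_i}{\gamma r}O(\eta/r^2)$. These terms sum to at most $O(\eta/r^2)$.

The second expression equals $\lambda_i\delta_i^x\delta_i^y$, where $\lambda_i$ is an average of $b''$ over points within $O(1/r)$ of $\theta_i$. So $0\le\lambda_i\le(1+b'(\theta_i))^2+O(1/r)$. By (5),

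$$\sum_i\Big|\delta_i^x\delta_i^y-\frac{a_xa_y}{r^2}\mathbf 1[x,y\in X_i]\Big|=O(\eta/r^2).$$

Whether or not $x$ and $y$ share a block, it follows that $\Delta_x\Delta_yB\le\xi$ for some $\xi\ge0$ of the form

$$\xi=(1+\beta_x)(1+\beta_y)\frac{a_xa_y}{r^2}+O(\eta/r^2). \tag{9}$$

*Step 3: differences of $PW$.* Put $\omega_x=1-e^{-\Delta_xB}$, so that $\omega_x=\beta_xa_x/r+O(\eta/r)$ by (8). Then

$$W(S+x)=(1-\omega_x)W(S),\qquad W(S+x+y)\ge\nu\,W(S),$$

where $\nu=(1-\omega_x)(1-\omega_y)(1-\xi)=1-O(1/r)$.

Write $P=P(S)$, $\pi_x=-\Delta_xP(S)$ and $\pi_{xy}=\Delta_x\Delta_yP(S)$. Lemma 4.5 gives

$$0\le\pi_x\le\frac1r,\qquad\pi_x\ge\frac{Pa_x}r-O(r^{-2}),\qquad\pi_{xy}\ge\frac{Pa_xa_y}{r^2}-O(r^{-3}).$$

Since $0<W\le1$, the first difference satisfies

$$\Delta_x\Phi(S)=W(S)\big[\pi_x+(P-\pi_x)\omega_x\big]\ge-O(\eta/r).$$

For the second difference, we use $P(S+x+y)=P-\pi_x-\pi_y+\pi_{xy}\ge0$ and expand:

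$$\frac{\Delta_x\Delta_y(PW)(S)}{W(S)}\ge P(\nu-1+\omega_x+\omega_y)+\pi_x(1-\omega_x-\nu)+\pi_y(1-\omega_y-\nu)+\nu\pi_{xy}.$$

Here $\nu-1+\omega_x+\omega_y=\omega_x\omega_y-\xi+O(r^{-3})$. Also $1-\omega_x-\nu=\beta_ya_y/r+O(\eta/r)$, and symmetrically for $y$. By (9), the right side is at least

$$\frac{Pa_xa_y}{r^2}\Big[\beta_x\beta_y-(1+\beta_x)(1+\beta_y)+\beta_y+\beta_x+1\Big]-O(\eta/r^2).$$

The bracket is zero, so $\Delta_x\Delta_y\Phi(S)\le O(\eta/r^2)$.

Choose $\eta\le\gamma^2/2$ so small that the two error terms are at most $\gamma/(2r)$ and $\gamma^2/r^2$, respectively. Lemma 4.3 then shows that $F$ is a sensing quality function.

*Step 4: values.* Each member of $X_i$ has at most $\eta r$ neighbors in $X_i$. Hence $\theta_i(X_i)\ge(1-\eta/\gamma)^2\ge1-\gamma$, and the corresponding $v$ is at least $1-2\gamma$. Thus $W(X_i)=(1-v)e^v\le2e\gamma$, and $F(X_i)\ge1-6\gamma$. On singletons $W=1$, so $F(\{x\})\le1/r+2\gamma/r\le2/r$. □

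*Proof of Lemma 4.7.* Set

$$c_0=\frac{\gamma^4\eta}{2e},\qquad\tau=\Big\lfloor\frac{\gamma\eta}e\,k^{1-4/(\eta r)}\Big\rfloor,\qquad Q=c_0k^{2-4/(\eta r)}.$$

Since $4/(\eta r)\le1/2$, for large $k$ we have $\tau\ge1$ and $Q\le\gamma^3k\tau$. Also $Q\le k^2$.

Call a location *fresh* if it has appeared in fewer than $\tau$ earlier small queries. We answer the procedure's queries, up to $Q$ of them, as follows. A query that is not small receives the answer $1$. For a small query $S$, we first decide every undecided pair in $S$. The pair becomes an edge if both ends are fresh, and a non-edge otherwise. Now $G[S]$ is fixed, and we answer

$$\min\{1,\ 1-P(S)+g(|S|)\}.$$

At the end, all undecided pairs become non-edges. Let $H$ be the set of locations that are no longer fresh. Then $|H|\le QR/\tau\le\gamma^2n$.

A location gains edges only in the first $\tau$ small queries that contain it. So every neighborhood, and also every small query, has size at most

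$$\tau R\le\frac\eta e\,k^{-4/(\eta r)}\,n .$$

There are at most $n+Q\le2k^2$ such sets. Choose a uniformly random partition into $k$ blocks of size $r$, and put $l=\lceil\eta r\rceil$. For each such set $T$ and each $i$,

$$\Pr\big[|T\cap X_i|\ge l\big]\le\binom rl\Big(\frac{|T|}n\Big)^l\le\Big(\frac{e|T|}{\eta n}\Big)^l\le k^{-4}.$$

By a union bound, there is a partition for which all these intersections have size at most $\eta r$. Fix it, and let $F$ be the function of Lemma 4.6.

On every small query $W=1$, because $\eta\le\gamma$. Hence $F$ agrees with all our answers. On input $F$, the procedure therefore makes exactly the queries that we answered.

If $A$ is a small query, then $A\setminus H$ is a clique. Each further element lowers $P$ by at most $1/r$, so $1-P(A)\le\varphi(|A|)+|A\cap H|/r$. Lemma 4.3 now gives (1). It gives (1) directly for queries that are not small. □

*Proof of Theorem 4.1.* Choose $\gamma\le\varepsilon/6$, and set $C=8/\eta$ and $c=c_0/2$. Let the algorithm also query its $k$ output sets. For large $k$, the total number of queries stays within the bound of Lemma 4.7.

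Statements 1 and 3 follow from Lemma 4.6. The output sets are disjoint and have average size at most $r$. So (1) and the concavity and monotonicity of $\varphi$ give

$$\frac1k\sum_tF(A_t)\le\varphi(r)+\gamma^2+2\gamma\le\alpha_0+5\gamma. \qquad\square$$

*Proof of Corollary 4.2.* Choose $\varepsilon$ with $\alpha(1-\varepsilon)>\alpha_0+\varepsilon$. By Theorem 4.1, an $\alpha$-approximation for either objective needs more than $c\,k^{2-C/r}$ evaluations. If $r=\Theta(\log k)$, then $k^{C/r}=O(1)$, which gives (a).

For (b), apply Theorem 3.1 with $\varepsilon=(1/2-\alpha)/2$. Then $\ell=\Theta(r)$, and for fixed $r$ the cost is $O(k^{2-1/\ell}\log k)$. □

*Proof of Corollary 4.8.* Choose $\gamma$ with $\alpha(1-8\gamma)>\alpha_0+6\gamma$, and let $c$ and $C$ be as in the proof of Theorem 4.1. Suppose that the dynamic algorithm always makes fewer than $c\,k^{2-C/r}$ evaluations on sequences of at most $2n$ updates.

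Consider the following deterministic procedure. Insert all $n$ locations. Then, for $T=\lfloor\gamma k\rfloor\ge\gamma k/2$ rounds, query the current solution $A_t$ and delete its elements. Apply Lemma 4.7 to this procedure.

At most $\gamma n$ locations are ever deleted. So in every round, some block has lost at most $\gamma r$ elements. By subadditivity, its remaining elements have value at least $1-6\gamma-\gamma r\cdot2/r=1-8\gamma$. Hence $F(A_t)\ge\alpha(1-8\gamma)$ for every $t$.

On the other hand, the sets $A_t$ are disjoint and have size at most $r$. So (1) gives

$$\frac1T\sum_tF(A_t)\le\varphi(r)+\frac{\gamma^2k}T+2\gamma\le\alpha_0+6\gamma,$$

a contradiction. □

*Proof of Theorem 5.1.* Choose $\gamma\le\varepsilon/3$ with $1/\gamma$ an integer, and set $R=r/\gamma$. We use Lemma 4.3, whose proof does not need $r$ to be large. Put

$$J=R^4,\qquad L=R^J,\qquad\delta=\frac1{2L},\qquad\tau=\lfloor(k/3)^{1/L}\rfloor.$$

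*The function.* Let $d$ be the shortest-path distance in a graph on $\mathcal V$, possibly infinite. For $0\le j\le J$, the *level-$j$ graph* joins the pairs at distance at most $R^j$. Let $\kappa_j(S)$ be the number of components that this graph induces on $S$, and define

$$\Phi(S)=\frac1{rJ}\sum_{j=1}^J\kappa_j(S).$$

Fix a small set $T$. The sequence $\kappa_j(T)$ is nonincreasing, so $\kappa_j(T)<\kappa_{j-1}(T)$ for at most $R$ values of $j$. For any other $j\ge1$, the level-$j$ components of $T$ are its level-$(j-1)$ components. These have diameter at most $(R-1)R^{j-1}$, so they are cliques at level $j$. On subsets of $T$, the function $\kappa_j$ then counts the cliques that a set meets, so it is monotone and submodular.

Each exceptional $\kappa_j$ has first differences at least $-R$ and second differences at most $2R$. Hence, on small sets,

$$\Delta_x\Phi\ge-\frac{R^2}{rJ}\ge-\frac1{2R},\qquad\Delta_x\Delta_y\Phi\le\frac{2R^2}{rJ}\le\frac1{R^2}.$$

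By Lemma 4.3, $F=\widehat\Phi$ is a sensing quality function. Its value on a small set depends only on the distances within that set.

*The adversary.* We maintain a graph $E$, initially empty. A location is *fresh* if its degree in $E$ is less than $\tau$. Let $\Gamma$ consist of $E$ together with all pairs of fresh locations.

For each small query, we process its pairs one at a time. We record the current distance of the pair in $\Gamma$ and, if it is finite, add a shortest path to $E$. We then answer the query using the recorded distances. Other queries receive the answer $1$. The output sets are treated as $k$ further queries.

A shortest path contains at most two fresh locations, because they are pairwise adjacent. So each pair adds at most one edge to $E$, and that edge joins fresh locations. Thus all degrees in $E$ stay at most $\tau$.

The graph $\Gamma$ only loses edges, and it always contains the final $E$. Hence every recorded distance equals the distance $d$ in the final $E$, and $F$ agrees with all answers.

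*The values.* The set $H$ of locations that are not fresh at the end has size at most $(n^{1+\delta}+k)R^2/\tau$. Since $\tau=\Theta(n^{2\delta})$, this is at most $\gamma n$ for large $k$.

In a small output set $A_t$, the elements outside $H$ are at pairwise distance $1$. So $\kappa_j(A_t)\le1+|A_t\cap H|$ for all $j$. By Lemma 4.3, the algorithm's average is at most $1/r+\gamma+2\gamma\le1/r+\varepsilon$.

Finally, for large $k$ the level-$J$ graph has maximum degree at most $2\tau^L<k$. Hajnal and Szemerédi (1970) proved that a graph on $rk$ vertices with maximum degree less than $k$ can be partitioned into $k$ independent sets of size $r$. Each of these sets has $\kappa_j=r$ for all $j$, and hence has value $1$. □
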